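# A Short Proof of the Polyhedral Description for the Node-Weighted Dominating Steiner Problem on Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Node-Weighted Dominating Steiner Problem asks for a cheapest connected node set that dominates a given set of at least two terminals. Bley, Ljubić and Maurer showed that, on a cycle in which no two terminals are adjacent, their lifted partition inequalities and the variable bounds describe the dominant of the associated polytope. We give a short, elementary proof, which shows under the same assumptions that this system describes the polytope itself. A fractional point determines an orientation of the cycle, and the orientation determines one inequality. If that inequality holds, level sets express the point as a convex combination of feasible solutions.

We also derive their extended formulation for cycles with adjacent terminals. That formulation fails when there are exactly two terminals and they are adjacent. In this case we describe the dominant directly.

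## 1 Introduction

An instance of the Node-Weighted Dominating Steiner Problem (NWDSTP) consists of a graph $G=(V,E)$, node weights, and a set $T\subseteq V$ of terminals with $|T|\ge 2$. A set $I\subseteq V$ is *feasible* if it induces a connected subgraph and every terminal lies in $I$ or has a neighbor in $I$. The task is to find a feasible set of minimum weight. We write $P$ for the convex hull of the characteristic vectors of the feasible sets.

Bley, Ljubić and Maurer [1] introduced this polytope and its lifted partition inequalities. Their main result (Theorems 5.12 and 5.14) concerns cycles. If no two terminals are adjacent, these inequalities and the variable bounds describe the dominant of $P$, meaning that every nonnegative objective has an integer minimizer over the system. For adjacent terminals, they obtain an extended formulation by subdividing edges. Our references to numbered statements in [1] are to the manuscript of October 6, 2015.

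The proof in [1] first treats cycles on which terminals and non-terminals alternate. It removes redundant inequalities and then uses two exchange arguments, with three cases each, to show that irreducible optimal solutions satisfy an equation at every terminal. The resulting system is identified with Chopra's description of the spanning tree polyhedron [2]. Longer terminal-free paths are treated afterwards. We know of no other proof in the literature.

Our approach is closer to work on connected subgraphs of trees. Gröflin and Liebling [3] described their convex hull in edge variables by alternating inequalities. Korte, Lovász and Schrader [4] described it in node variables by indegree inequalities. Wang, Buchanan and Butenko [7] separate indegree inequalities by directing each edge towards its end of smaller value (see also [6]), and we borrow this rule. Decomposing a vector into level sets is a standard device, familiar from the Lovász extension [5]. A link between orientations of a cycle and lifted partition inequalities already appears in [1, Theorem 5.15].

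In this paper, we apply these ideas to the *complements* of feasible sets, and we add a rule for orienting and cutting the cycle at each terminal. The threshold in this rule is equation (8) of [1], but we never have to prove that the equation holds. One decomposition lemma then replaces the exchange arguments, the spanning tree polyhedron and the separate treatment of alternating cycles. No polyhedral theorem is used. The proof also covers objectives of arbitrary sign, so it gives the integrality announced in the abstract of [1], whereas the theorems there concern nonnegative objectives.

Section 2 states the formulation, and Section 3 records two basic properties. Section 4 proves the description of $P$ and then treats the dominant and adjacent terminals. Section 5 concludes.

## 2 The linear programming formulation

From now on, $G$ is a cycle. We write $\chi^A$ for the characteristic vector of $A\subseteq V$ and put $y(A):=\sum_{v\in A}y_v$. A node set is *stable* if no two of its nodes are adjacent. The *dominant* of $Q\subseteq\mathbb R^V$ is $Q+\mathbb R^V_{\ge0}$.

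**Definition 2.1.** *Let $\emptyset\ne S\subsetneq V$. The components of $G-S$ are the* gaps *of $S$, and $t_S$ is the number of gaps that contain a terminal. A* set of representatives *for $S$ consists of exactly one node from each terminal-free gap.*

The system studied in [1] is

$$
\begin{aligned}
\text{(PART)}\qquad y(S)-y(N)&\ge t_S-1, &&(1)\\
0\le y_v&\le 1 \qquad \forall\, v\in V,
\end{aligned}
$$

where $S$ ranges over the stable sets with $|S|\ge2$, and $N$ over the sets of representatives for $S$. The inequalities (1) are the *lifted partition inequalities*. Their versions for other sets $S$ will not be needed (see Remark 4.5).

We work with the complementary variables $x:=\mathbf 1-y$. A stable set $S$ has $|S|$ gaps, so $|S|=t_S+|N|$. Hence (1) is equivalent to

$$
x(S)-x(N)\le 1. \tag{2}
$$

## 3 Basic properties

Call a node set *free* if it is empty or is the node set of a path in $G$ that has no terminal as an inner node.

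**Lemma 3.1.** *Let $T$ be stable. A set $I\subseteq V$ is feasible if and only if $V\setminus I$ is free.*

*Proof.* The complement of a nonempty connected set $I$ is empty or a path, and the nodes that $I$ does not dominate are exactly the inner nodes of this path. It remains to note that $V$ is not free. Indeed, the two ends of a spanning path are adjacent, so at most one of them is a terminal, while $|T|\ge2$. □

**Lemma 3.2.** *If $A$ is free, then $x=\chi^A$ satisfies all inequalities (2).*

*Proof.* Between two consecutive nodes of $S$ on the path $A$ lies a whole gap. It consists of inner nodes of $A$, so it is terminal-free and contains a node of $N$. Thus $|A\cap N|\ge|A\cap S|-1$. □

## 4 A complete description of $P$

The next lemma decomposes any nonnegative vector into free sets, with total weight equal to an expression of the form $x(S)-x(N)$.

**Lemma 4.1.** *Let $T$ be stable and $x\in\mathbb R^V_{\ge0}$. There are a nonempty stable set $S$, a set $N$ of representatives for $S$, and weights $\lambda_A\ge0$ on the free sets such that*

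$$
x=\sum_A\lambda_A\chi^A\qquad\text{and}\qquad \sum_A\lambda_A=x(S)-x(N).
$$

*Proof.* **Orienting.** Direct each edge between two non-terminals towards its end of smaller $x$-value, breaking ties arbitrarily. At a terminal $t$ with neighbors $u,w$, direct both edges away from $t$ if $x_t\ge x_u+x_w$, and both towards $t$ otherwise. Since $T$ is stable, each edge receives exactly one direction.

Let $S$ be the set of sources and $N$ the set of non-terminal sinks. Every terminal is a source or a sink, so the orientation is not a directed cycle. Hence sources and sinks exist and alternate around $G$. Thus $S$ is nonempty and stable, and each gap contains exactly one sink. Since all terminals outside $S$ are sinks, a gap is terminal-free exactly when its sink is a non-terminal. So $N$ is a set of representatives for $S$.

**Cutting.** Replace each terminal $t$ with neighbors $u,w$ by two copies $t_u,t_w$, which inherit the arcs to or from $u$ and $w$, respectively. By the rule at $t$, we can split $x_t=x_{t_u}+x_{t_w}$ into nonnegative parts with

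$$
\begin{aligned}
x_{t_u}\ge x_u,\quad x_{t_w}\ge x_w &\qquad\text{if $t$ is a source},\\
x_{t_u}\le x_u,\quad x_{t_w}\le x_w &\qquad\text{if $t$ is a sink}.
\end{aligned}
$$

In the resulting digraph $H$, the value of $x$ never increases along an arc. Ignoring directions, $H$ is a disjoint union of paths, each joining copies of two different terminals. Every subpath of $H$ therefore corresponds to a free set of $G$.

**Taking level sets.** For $h\ge0$, let $H_h$ be the subgraph of $H$ induced by the nodes with $x_v>h$. For a subpath $A$ of $H$, let $\lambda_A$ be the length of the interval of levels $h$ at which $A$ is a component of $H_h$. A node $v$ lies in exactly one component if $0\le h<x_v$, and in none otherwise. Hence $x=\sum_A\lambda_A\chi^A$ holds on $H$, and it holds on $G$ once the copies are merged again.

Let $d_v$ be the indegree of $v$ in $H$. The forest $H_h$ contains every arc whose head it contains. Its number of components, which is its number of nodes minus its number of arcs, is thus $\sum_{v:\,x_v>h}(1-d_v)$. Integrating over $h\ge 0$ gives

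$$
\sum_A\lambda_A=\sum_{v\in V(H)}(1-d_v)\,x_v .
$$

The coefficient $1-d_v$ equals $1$ at non-terminal sources and at both copies of a terminal source. It equals $-1$ at non-terminal sinks, and $0$ at all other nodes, including the copies of terminal sinks. So the right-hand side is $x(S)-x(N)$. □

**Theorem 4.2.** *Let $G$ be a cycle and $T$ a stable set with $|T|\ge2$. Then $P$ is the solution set of (PART). In particular, (PART) has an integer optimal solution for every linear objective.*

*Proof.* By Lemmas 3.1 and 3.2, every point of $P$ satisfies (PART).

Conversely, let $y$ satisfy (PART), and apply Lemma 4.1 to $x=\mathbf 1-y$. The total weight $x(S)-x(N)$ is at most $1$. This follows from (2) if $|S|\ge2$, and from $0\le x\le\mathbf 1$ if $|S|=1$. Put the missing weight on the empty set. Then

$$
y=\sum_A\lambda_A\,\chi^{V\setminus A},\qquad \sum_A\lambda_A=1,
$$

and every set $V\setminus A$ is feasible by Lemma 3.1. Hence $y\in P$. □

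**Example 4.3.** *Take the cycle $0,1,\dots,5$ with $T=\{0,3\}$ and $x=\frac1{10}(6,2,1,2,3,1)$. The sources are $0,4$ and the sinks are $3,5$. So $S=\{0,4\}$, $N=\{5\}$ and $x(S)-x(N)=\frac8{10}$. Cutting can assign the values $\frac1{10}(5,2,1,1)$ to the path $0,1,2,3$ and $\frac1{10}(1,3,1,1)$ to the path $3,4,5,0$. The level sets give*

$$
10x=\chi^{\{0,1,2,3\}}+\chi^{\{0,1\}}+3\chi^{\{0\}}+\chi^{\{3,4,5,0\}}+2\chi^{\{4\}},
$$

*and the remaining weight $\frac2{10}$ goes to the empty set.*

### 4.1 The dominant

Theorem 4.2 contains the statements of [1] about (PART) for stable $T$. The first sentence of [1, Theorem 5.12] mentions only the lower bounds on the variables. That version follows as well.

**Corollary 4.4.** *Let $T$ be stable, and let $Q$ be the set of all $y\ge0$ that satisfy the inequalities (1). Then $Q$ and $P$ have the same dominant.*

*Proof.* Since $P\subseteq Q$, it suffices to show that $\min(y,\mathbf 1)\in P$ for every $y\in Q$, with the minimum taken componentwise. Put $x:=\mathbf 1-\min(y,\mathbf 1)\in[0,1]^V$. By Theorem 4.2, we only have to verify (2).

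Suppose that $x$ violates (2) for $(S,N)$, with $|S|$ as small as possible. If $x_s=0$ for some $s\in S$, delete $s$ from $S$. This merges two gaps, and some subset $N'\subseteq N$ is a set of representatives for $S':=S\setminus\{s\}$. Then $x(S')-x(N')>1$, which forces $|S'|\ge2$ and contradicts minimality. So $x=\mathbf 1-y$ on $S$, while $x\ge\mathbf 1-y$ on $N$. Hence $\mathbf 1-y$ also violates (2), contrary to $y\in Q$. □

**Remark 4.5.** In [1], lifted partition inequalities are defined for arbitrary sets $S$. A component $B$ of $G[S]$ with at least two nodes and with ends $p,q$ then contributes $y(B)$, $y_p+y_q$ or $y_p+y_q-y(B)/|B|$ to the left-hand side. These are the versions given there by (PART\*), Definition 5.7 and inequality (7), respectively. All of them are valid for $P$, so adding them affects neither Theorem 4.2 nor Corollary 4.4.

For completeness, we check validity. The cases $|S|\le1$ and $S=V$ are trivial. Otherwise, let $I$ be feasible, let $r=t_S+|N|$ be the number of components of $G[S]$, and let $f$ of them be contained in $I$. The free set $A=V\setminus I$ meets the other $r-f$. As in Lemma 3.2, this gives $|A\cap N|\ge r-f-1$, that is,

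$$
f-|I\cap N|\ge t_S-1.
$$

Each component contained in $I$ contributes at least $1$, and every other component contributes at least $0$, with one exception. In the third version, $I$ may meet $B$ but neither of its ends. Then $I$ consists of inner nodes of $B$, so $T\subseteq B$, and the inequality reads $-|I|/|B|\ge-1$, which is true.

### 4.2 Adjacent terminals

Now let $T$ be arbitrary. Following [1], form a cycle $G'$ by subdividing each edge between two terminals with a new non-terminal. Then $T$ is stable in $G'$, and $G'$ has at most $2|V|$ nodes.

The second part of [1, Theorem 5.14] needs one exception. If $T$ consists of two adjacent nodes, the new node alone is feasible in $G'$. Its characteristic vector projects to $0$, which is not in the dominant of $P$. The next theorem shows that this is the only exception and gives a replacement for it.

**Theorem 4.6.** *Let $G$ be a cycle and $|T|\ge2$.*

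*(i) Unless $T$ consists of exactly two adjacent nodes, $P$ is the projection onto $\mathbb R^V$ of the polytope defined by (PART) for $G'$.*

*(ii) If $T=\{t,t'\}$ with $tt'\in E$, the dominant of $P$ is described by $y\ge0$ and*

$$
y_t+y_{t'}+y_v\ge1\qquad\forall\,v\in V\setminus T.
$$

*Proof.* (i) By Theorem 4.2, it suffices to show that the feasible sets of $G$ are exactly the sets $I'\cap V$ with $I'$ feasible in $G'$. A feasible set $I$ of $G$ becomes feasible in $G'$ when we add all new nodes that have a neighbor in $I$.

Conversely, let $I'$ be feasible in $G'$ and put $I:=I'\cap V$. If $I$ were empty, $I'$ would be a single new node and $T$ would consist of its two neighbors, which is excluded. So $I$ is nonempty, and it is connected in $G$. If a terminal $t\notin I$ is dominated by a new node $s\in I'$, then the other neighbor of $s$ lies in $I$, because $I'$ is connected and $I'\neq\{s\}$. That neighbor dominates $t$ in $G$. Hence $I$ is feasible.

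(ii) A feasible set that avoids $T$ contains both ends of the path $G-T$, so it equals $V\setminus T$. The minimal feasible sets are therefore $\{t\}$, $\{t'\}$ and $V\setminus T$, and the inequalities are valid for the dominant. Conversely, let $y$ satisfy them and put $\mu:=\min_{v\notin T}y_v$. Then

$$
y\ge y_t\chi^{\{t\}}+y_{t'}\chi^{\{t'\}}+\mu\,\chi^{V\setminus T}.
$$

The three coefficients sum to at least $1$. Dividing them by their sum gives a point of $P$ below $y$. □

## 5 Conclusion

On a cycle with a stable terminal set, the lifted partition inequalities and the variable bounds describe the whole NWDSTP polytope. The proof rests on one orientation and one count of components. Subdivision then gives an extended formulation for all other terminal sets on a cycle, except for a single adjacent pair, whose dominant has the explicit description in Theorem 4.6(ii).

The argument is constructive. For stable $T$ and $y\in[0,1]^V$, the orientation in Lemma 4.1 is found with a linear number of arithmetic operations and comparisons. It either exhibits a violated inequality of (PART) or certifies that $y\in P$.

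## References

[1] A. Bley, I. Ljubić, and O. Maurer. "A Node-Based ILP Formulation for the Node-Weighted Dominating Steiner Problem." Manuscript, October 6, 2015. Journal version in: *Networks* 69 (2017), pp. 33–51.

[2] S. Chopra. "On the Spanning Tree Polyhedron." In: *Operations Research Letters* 8 (1989), pp. 25–29.

[3] H. Gröflin and Th. M. Liebling. "Connected and alternating vectors: Polyhedra and algorithms." In: *Mathematical Programming* 20 (1981), pp. 233–244.

[4] B. Korte, L. Lovász, and R. Schrader. *Greedoids*. Algorithms and Combinatorics. Springer, 1991.

[5] L. Lovász. "Submodular functions and convexity." In: *Mathematical Programming: The State of the Art*. Springer, 1983, pp. 235–257.

[6] P. F. S. Moura, H. Yaman, and R. Leus. "On the connected (sub)partition polytope." arXiv:2401.01716.

[7] Y. Wang, A. Buchanan, and S. Butenko. "On imposing connectivity constraints in integer programs." In: *Mathematical Programming* 166 (2017), pp. 241–271.
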